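# When Does Quantized Proximal Jacobian ADMM Settle? Finite Dual Termination and Cycles Caused by the Proximal Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantized proximal Jacobian ADMM of Du et al. (2026) moves its multiplier on a lattice. We ask when the multiplier stops moving, and whether proximal damping helps it stop. For strongly convex, possibly nonsmooth costs, we prove that it changes only finitely often if an explicit gain is below $1/(2N)$, where $N$ is the number of nodes. A different final rounding, which needs no extra communication, raises this threshold to $1/2$. Both constants are exact for light proximal weights. For heavy weights the gain grows with the weight, and we show that this growth is necessary up to a factor of seven. In particular, more damping can turn an algorithm that always settles into one that cycles.

## 1. Introduction

In distributed resource allocation, nodes share a budget and coordinate through its price. Du et al. (2026) proposed QDPJ-ADMM, which runs the proximal Jacobian ADMM of Deng et al. (2017) over a digraph using integer messages. They bound the averaged Lagrangian gap by $O(1/K)+O(\Delta)$, where $K$ is the number of iterations and $\Delta$ is the quantization level. Their condition on the proximal weights is only a lower bound.

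The price in this algorithm lies on a lattice. It therefore either becomes constant or jumps forever, and an averaged bound cannot tell which. We study how the parameters, particularly the proximal weights, decide between these outcomes.

**Existing Literature.** Three lines of work are closest.

- **Optimization with finite-time quantized averaging.** Rikos et al. (2023), Du et al. (2026) and Han et al. (2026) treat rounding as a bounded error. This gives neighborhoods of the optimum but does not exclude cycles.
- **Other quantized iterations.** Zhu et al. (2015) state finite convergence for a consensus ADMM on undirected graphs. Zhu and Chen (2015) prove a convergence-or-cycle alternative for averaging. Magnússon et al. (2016) quantize the direction of an exact dual gradient.
- **Quantized feedback loops.** Rounding toward zero is a classical remedy for limit cycles (Claasen et al., 1976). Sector criteria cover integral control of linear plants with dead zones (Coughlan and Logemann, 2009).

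In QDPJ-ADMM each node rounds separately, so the feedback is not a function of the true residual. The nodes also respond to it nonlinearly and with a lag.

**Main Contributions.**

1. We give a settling condition that is independent of the graph and of $\Delta$ (Theorem 1). To our knowledge it is the first for QDPJ-ADMM. For smooth costs, the price changes $O(\log(1/\Delta))$ times (Corollary 1).
2. We prove that its constant is exact for light proximal weights (Theorem 2), and that heavy weights create cycles (Theorem 3).
3. We construct cycles at the parameter values used in the experiments of Du et al. (Theorem 4). Rounding toward zero removes them.

The sector viewpoint and rounding toward zero come from the control literature above. The exponential averages in our Lyapunov functions are time-domain forms of the multipliers of Zames and Falb (1968), which Lessard et al. (2016) applied to optimization algorithms.

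## 2. Notation and Preliminaries

**Notation.** We write $\|x\|_Q^2=x^\top Qx$, and $h^*$ is the convex conjugate of $h$. The all-ones vector is $\mathbf 1$. Floors, ceilings, minima and maxima of vectors act coordinatewise. The nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, form a strongly connected digraph.

**Quantization.** Given inputs $\phi_i\in\mathbb R^m$, put $S=\sum_i\lfloor\phi_i/\Delta\rfloor$. In the averaging protocol DFQAC (Du et al., 2026, Algorithm 2, following Rikos et al., 2022), node $i$ holds integers $\chi_i\in\mathbb Z^m$ and $\xi_i\ge1$. They satisfy $\sum_i\chi_i=2S$ and $\sum_i\xi_i=2N$. All nodes learn

$$\underline m=\min_i\lfloor\chi_i/\xi_i\rfloor,\qquad \overline m=\max_i\lceil\chi_i/\xi_i\rceil,$$

and the protocol returns once $\|\overline m-\underline m\|_\infty\le1$.

## 3. Problem Formulation and QDPJ-ADMM

### 3.1 Resource Allocation

With $A=[A_1,\dots,A_N]$ and $A_i\in\mathbb R^{m\times n_i}$, the problem is

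$$\min_x\ f(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad Ax=b=\sum_i b_i. \tag{1}$$

Its Lagrangian is $\mathcal L(x,\lambda)=f(x)+\lambda^\top(Ax-b)$. The residual is $d^{[k]}=Ax^{[k]}-b$.

### 3.2 QDPJ-ADMM

Fix $\rho,\Delta>0$, $\gamma\in(0,2)$ and symmetric matrices $P_i$ with $Q_i=P_i+\rho A_i^\top A_i\succ0$. Let $\hat d^{[k]}$ be the output of DFQAC on the inputs $\phi_i^{[k]}=N(A_ix_i^{[k]}-b_i)$. After the square in the local problem is expanded, the algorithm reads

$$\begin{aligned}
x_i^{[k+1]}&=\arg\min_{x_i}\ f_i(x_i)+(\lambda^{[k]}+\rho\hat d^{[k]})^\top A_ix_i+\tfrac12\|x_i-x_i^{[k]}\|_{Q_i}^2,\\
\lambda^{[k+1]}&=\lambda^{[k]}+\gamma\rho\,\hat d^{[k+1]}.
\end{aligned}\tag{2}$$

All nodes start from the same multiplier. Du et al. write $b$ in place of the share $b_i$. Shares make the inputs average to $d^{[k]}$, and the two forms agree when all $b_i=0$. Their parameter rule is

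$$P_i\succ\rho\Big(\frac N{2-\gamma}-1\Big)\|A_i\|^2I. \tag{3}$$

A run **settles** if $\hat d^{[k]}=0$ for all large $k$. It **cycles** if it is periodic and does not settle.

## 4. Finite Settling

### 4.1 Rounding Rules and Assumptions

We consider two outputs of DFQAC, each with an associated constant $\kappa$.

- **Floor rule** ($\kappa=2N$): return $\Delta\underline m$. This is the rule of Du et al.
- **Toward-zero rule** ($\kappa=2$): in each coordinate, return $\Delta\underline m$ if $\underline m\ge0$, and $\Delta\overline m$ otherwise.

Put $c=(1-1/\kappa)\Delta\mathbf 1$.

**Assumption 1.** Every call to DFQAC returns.

**Assumption 2.** Each $f_i$ is closed and proper, and $f_i-\frac{\beta_i}2\|\cdot\|_{Q_i}^2$ is convex for some $\beta_i>0$. Moreover, $Az=b+c$ for some $z\in\operatorname{dom}f$.

Assumption 1 is the subject of Rikos et al. (2022). Assumption 2 allows local constraints. Its last part is automatic for finite costs and $A$ of full row rank. A small $\beta_i$ means that the proximal weight is heavy relative to the curvature of $f_i$.

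### 4.2 Convergence Analysis

Define

$$g_0(\beta)=\frac{2+\gamma}{2(2+\beta)},\qquad 
g(\beta)=\begin{cases}g_0(\beta),&\beta\ge\gamma,\\[2pt] \dfrac{\gamma}{2\beta}+\dfrac{\gamma-\beta}{\beta^2},&\beta\le\gamma,\end{cases}$$

and the **gain**

$$\Gamma=\rho\,\Big\|\sum_i g(\beta_i)A_iQ_i^{-1}A_i^\top\Big\|. \tag{4}$$

We need two lemmas. The first shows that the final rounding absorbs the $N$ local rounding errors: the output never has the wrong sign relative to $d-c$.

**Lemma 1.** DFQAC returns with $\underline m=\lfloor S/N\rfloor$ and $\overline m=\lceil S/N\rceil$. Under either rule, $\|\hat d-d\|_\infty<2\Delta$ and

$$\hat d^\top(d-c)\ge\|\hat d\|^2/\kappa. \tag{5}$$

*Proof.* Fix a coordinate. The number $S/N$ is a weighted mean of the ratios $\chi_i/\xi_i$, with positive weights. All ratios lie in $[\underline m,\underline m+1]$, and one is below $\underline m+1$. Hence $\underline m=\lfloor S/N\rfloor$. The argument for $\overline m$ is symmetric.

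Write $u=\hat d/\Delta$. We have $d/\Delta-1<S/N\le d/\Delta$ and $|u-S/N|<1$, which gives the error bound.

If $u\ge1$, then $S/N\ge u$, so $(d-c)/\Delta\ge u-1+1/\kappa\ge u/\kappa$. If $u\le-1$, then $S/N\le u+1-2/\kappa$ under either rule, so $(d-c)/\Delta<u+1-1/\kappa\le u/\kappa$. Multiply by $u$ and sum over the coordinates. ∎

The second lemma bounds the response of one node to an arbitrary sequence $\hat d^{[k]}$.

**Lemma 2.** Under Assumption 2, if $\beta_i\ne\gamma$, there is $C_i<\infty$ such that for every $K$,

$$\sum_{k=1}^K\hat d^{[k]\top}A_i(x_i^{[k]}-z_i)\le C_i+\rho\,g(\beta_i)\sum_{k=1}^K\|A_i^\top\hat d^{[k]}\|^2_{Q_i^{-1}}. \tag{6}$$

*Proof.* See Appendix A. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\kappa\Gamma<1$. Then every run settles at some multiplier $\lambda^\infty$. From then on, each $x_i^{[k]}$ converges with factor $1/(1+\beta_i)$ in the $Q_i$-norm. The limit $(x^\infty,\lambda^\infty)$ is an exact saddle point of (1) for a budget $b'$ with $\|b'-b\|_\infty\le2\Delta$.

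*Proof.* If some $\beta_i=\gamma$, decrease it slightly. This preserves the hypotheses because $g$ is continuous. Summing (6) over $i$ and using (5) gives

$$\Big(\frac1\kappa-\Gamma\Big)\sum_{k\ge1}\|\hat d^{[k]}\|^2\le\sum_iC_i. \tag{7}$$

Every nonzero $\hat d^{[k]}$ has norm at least $\Delta$, so the run settles. Afterwards, (2) is the proximal point iteration for the strongly convex function $\mathcal L(\cdot,\lambda^\infty)$. It contracts at the stated rate to the minimizer $x^\infty$. Take $b'=Ax^\infty$ and apply Lemma 1. ∎

**Corollary 1.** Suppose also that $\nabla f$ is Lipschitz and $A$ has full row rank. For fixed data and initial point, as $\Delta\to0$, the multiplier changes $O(\log(1/\Delta))$ times. If $(x^*,\lambda^*)$ is the saddle point of (1), then $\|x^\infty-x^*\|=O(\Delta)$ and $\mathcal L(x^\infty,\lambda^*)-\mathcal L(x^*,\lambda^*)=O(\Delta^2)$.

*Proof.* See Appendix B. ∎

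**Remark 1 (choice of weight).** For $\mu$-strongly convex costs and $Q_i=qI$,

$$\Gamma=\rho\|A\|^2\max\Big\{\frac{2+\gamma}{2(\mu+2q)},\ \frac{\gamma q}{\mu^2}-\frac{2-\gamma}{2\mu}\Big\}. \tag{8}$$

The gain is smallest at $q=\mu/\gamma$ and grows linearly beyond it. Unlike (3), the settling condition bounds the proximal weight from above.

**Remark 2 (choice of rounding).** If $\beta_i\ge\gamma\ge1$ for all $i$, then $g(\beta_i)\le1/2$, and (3) gives $\Gamma<(2-\gamma)/2\le1/2$. In this range the toward-zero rule settles under (3) alone.

**Remark 3 (convexity is not enough).** Take $m=1$, $A_i=1$ and $f_i(x_i)=x_i$. At any constant price other than $-1$, the residual diverges. Hence no run settles unless $\lambda^{[0]}+1\in\gamma\rho\Delta\mathbb Z$.

## 5. Periodic Orbits

We now test Theorem 1 against exact counterexamples. Throughout, $N,\rho,\gamma,\Delta$ are given. All examples have quadratic costs and satisfy Assumption 2.

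**Theorem 2.** For either rule and any $\beta,\epsilon>0$, there is an instance with $m=1$, all $\beta_i=\beta$ and $\kappa\Gamma<g(\beta)/g_0(\beta)+\epsilon$ that has a cycle of period two. Thus, for $\beta\ge\gamma$, the constant $1$ in Theorem 1 cannot be increased.

**Theorem 3.** There is $\beta_0=\beta_0(\gamma)\in(0,\gamma)$ with the following property. For either rule, $N\ge4$ and $0<\beta\le\beta_0$, there is an instance with $m=2$, $Q_i=I$, all $\beta_i=\beta$ and $\kappa\Gamma<7$ that has a cycle. An open set of initial points fails to settle.

For sufficiently small $\beta$, every run on the same problem settles if the weights are reduced to $Q_i=(\beta/\gamma)I$, and both choices of weights satisfy (3).

*Proofs.* See Appendix C. ∎

For $\beta_0\le\beta\le\gamma$, the ratio in Theorem 2 is at most $2g(\beta_0)$. So for $N\ge4$ and every common modulus $\beta$, Theorem 1 is sharp in the worst case up to a factor that depends only on $\gamma$.

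Under the floor rule, these examples have one dominant node. The next result shows that the factor $N$ in $\kappa$ persists when all nodes have the same coupling matrix and weight.

**Theorem 4.** Let $N>3+2/\gamma$, and let $\mu,q>0$ satisfy $\max\{\mu,\gamma q\}<\gamma\rho N(N-1)/4$. There are $\mu$-strongly convex least-squares costs on $\mathbb R^{4N}$, with constraint $\sum_ix_i=0$ and $Q_i=qI$, for which the floor rule has a cycle.

*Proof.* See Appendix D. ∎

When $\gamma q\le\mu$, Theorem 1 guarantees settling in this class if $(2+\gamma)\rho N^2<\mu+2q$. For fixed $\gamma$, the critical penalty is therefore of order $\mu/N^2$.

The experiments of Du et al. use $N=100$, $\rho=0.01$, $\gamma=1$ and $q=1.00001$. With these values and $m=400$, the floor rule can cycle even for $\mu=24$. The toward-zero rule settles whenever $\mu\ge q$.

## 6. Conclusion

QDPJ-ADMM reaches a constant price after finitely many updates when $\kappa\Gamma<1$. Rounding toward zero enlarges the admissible gain by a factor of $N$, while excessive proximal damping can prevent settling. The threshold constant is exact for $\beta\ge\gamma$. For $\beta<\gamma$ we determined only its order, and the best constant remains open.

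## Appendix A. Proof of Lemma 2

Fix $i$, write $\beta=\beta_i$, and use the variable $x=Q_i^{1/2}(x_i-z_i)$. The function $h(x)=f_i(x_i)-f_i(z_i)-\frac\beta2\|x\|^2$ is convex with $h(0)=0$, so $h^*\ge0$.

Unprimed symbols refer to iteration $k\ge1$, and primed symbols to iteration $k+1$. Set

$$p=Q_i^{-1/2}A_i^\top\lambda^{[k-1]},\qquad \omega=\rho Q_i^{-1/2}A_i^\top\hat d^{[k]},\qquad v=x'-x.$$

Then (2) gives

$$p'=p+\gamma\omega,\qquad s':=-(\beta x'+v+p'+\omega)\in\partial h(x').$$

The first primal update likewise gives some $s^{[1]}\in\partial h(x^{[1]})$. We construct a finite $W\ge0$ with

$$W'-W\le\gamma\big(g(\beta)\|\omega\|^2-\omega^\top x\big). \tag{A.1}$$

Summing (A.1) proves (6) with $C_i=W^{[1]}/(\gamma\rho)$.

We use the following consequence of convexity. If $\varphi(a)<\infty$, $y\in\partial\varphi(a_1)$, and $a'$ lies on the segment $[a,a_1]$, then

$$\varphi(a')-\varphi(a)\le y^\top(a'-a). \tag{A.2}$$

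Define an average by $(1+\gamma)\bar x'=\bar x+\gamma x'$, and let $e=x-\bar x$. Then $\bar x'-\bar x=\gamma e'$ and $v=(1+\gamma)e'-e$. Put $R=|\beta-\gamma|>0$.

**Case $\beta>\gamma$.** Let $\bar s=-p-\gamma x-R\bar x$, and choose $\bar x^{[1]}$ so that $\bar s^{[1]}=s^{[1]}$. Substitution gives

$$(1+\gamma)\bar s'=\bar s+\gamma s',\qquad \bar s'-\bar s=-\gamma(\omega+v+Re').$$

Since $x'\in\partial h^*(s')$, (A.2) yields $h^*(\bar s')-h^*(\bar s)\le-\gamma x'^\top(\omega+v+Re')$. Take

$$W=h^*(\bar s)+\tfrac\gamma2\|x\|^2+\tfrac R2\|\bar x\|^2+\tfrac{\gamma R}2\|e\|^2.$$

Expanding the squares gives

$$W'-W\le-\gamma\omega^\top(x+v)-\tfrac\gamma2\|v\|^2-\tfrac{\gamma R}2\big((1+\gamma)\|e'\|^2+\|e\|^2\big).$$

By Cauchy–Schwarz, the last bracket is at least $\|v\|^2/(2+\gamma)$. Hence

$$W'-W\le-\gamma\omega^\top x-\gamma\omega^\top v-\frac{\gamma(2+\beta)}{2(2+\gamma)}\|v\|^2.$$

Maximizing over $v$ gives (A.1).

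**Case $\beta<\gamma$.** Take $\bar x^{[1]}=x^{[1]}$ and define

$$(1+\beta)\zeta'=\zeta+R\omega,\qquad \bar s=\zeta-p-\beta x,\qquad \sigma=-(\omega+v+\zeta').$$

Choose $\zeta^{[1]}$ so that $\bar s^{[1]}=s^{[1]}$. Substitution gives $\bar s'-\bar s=\beta\sigma$ and $s'-\bar s=(1+\beta)\sigma$, so $\bar s'\in[\bar s,s']$. We estimate the changes of four nonnegative quantities.

First, let $\eta=x-\zeta/\beta$ and $U=h^*(\bar s)+\frac\beta2\|\eta\|^2$. By (A.2),

$$U'-U\le\beta x'^\top\sigma+\beta\eta'^\top(\eta'-\eta)-\tfrac\beta2\|\eta'-\eta\|^2.$$

Insert $\eta'-\eta=-\sigma-\gamma\omega/\beta$ and $x'=x-\sigma-\omega-\zeta'$, and discard the term $-\frac\beta2\|\sigma\|^2$:

$$U'-U\le-\gamma\omega^\top x+\gamma\Big(1-\frac\gamma{2\beta}\Big)\|\omega\|^2+\frac{\gamma(1+\beta)}\beta\omega^\top\zeta'+\zeta'^\top\sigma. \tag{A.3}$$

Second, $R\omega=\beta\zeta'+(\zeta'-\zeta)$. Therefore

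$$\tfrac12(\|\zeta'\|^2-\|\zeta\|^2)\le\frac R\beta\omega^\top(\zeta'-\zeta)=\frac{R^2}\beta\|\omega\|^2-R\,\omega^\top\zeta'. \tag{A.4}$$

Third, let $F=h(\bar x)+h^*(\bar s)-\bar x^\top\bar s$, which is nonnegative by the Fenchel–Young inequality. Applying (A.2) to both $h$ and $h^*$ gives

$$F'-F\le\gamma(s'-\bar s)^\top e'+\beta e'^\top\sigma=(\beta+\gamma+\beta\gamma)\,e'^\top\sigma. \tag{A.5}$$

Fourth, $t=\zeta+Re$ satisfies $(1+\gamma)t'-t=-R\sigma$. Hence

$$\tfrac12(\|t'\|^2-\|t\|^2)\le-R(\zeta'+Re')^\top\sigma. \tag{A.6}$$

Now take

$$W=U+\frac{\gamma(1+\beta)}{2\beta R}\|\zeta\|^2+\frac{R}{\beta+\gamma+\beta\gamma}F+\frac1{2R}\|t\|^2.$$

When (A.3)–(A.6) are added with these weights, all terms containing $\sigma$ or $\omega^\top\zeta'$ cancel. The coefficient of $\|\omega\|^2$ is

$$\gamma\Big(1-\frac\gamma{2\beta}+\frac{(1+\beta)R}{\beta^2}\Big)=\gamma g(\beta),$$

which proves (A.1).

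In both cases, $W^{[1]}$ equals the finite number $h^*(s^{[1]})$ plus a quadratic form in $x^{[1]}$ and $s^{[1]}+\beta x^{[1]}+p^{[1]}$. ∎

## Appendix B. Proof of Corollary 1

From here on we drop the brackets on iteration indices. The letter $C$ denotes constants independent of $k$ and of $\Delta\le1$.

The map $(x,\lambda)\mapsto(\nabla f(x)+A^\top\lambda,Ax)$ has a Lipschitz inverse. Indeed, suppose that differences $(\delta x,\delta\lambda)$ produce differences $(a,r)$. Full row rank gives $\|\delta\lambda\|\le C(\|a\|+\|\delta x\|)$, and strong convexity gives $\|\delta x\|^2\le C(a^\top\delta x-r^\top\delta\lambda)$. Together these bound $(\delta x,\delta\lambda)$ by $C(\|a\|+\|r\|)$. Theorem 1 and smoothness now give both accuracy claims.

Let $(z,\lambda_c)$ be the saddle point for the budget $b+c$. Put

$$E_k=\|x^k-z\|^2+\|\lambda^{k-1}-\lambda_c\|^2,\qquad v^k=x^{k+1}-x^k.$$

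Restart Appendix A at time $k$. By smoothness, $h^*(s)=s^\top x-h(x)\le C\|x\|^2$ for $s=\nabla h(x)$. The initial value of $W$ is thus at most $CE_k$, and (7) gives

$$\sum_{l\ge k}\|\hat d^l\|^2\le CE_k. \tag{B.1}$$

Let $Q=\operatorname{diag}(Q_i)$. Contractivity of the proximal step gives $\|v^k\|^2\le C(E_k+\|\hat d^k\|^2)$ and

$$\|v^{l+1}\|_Q\le\frac{\|v^l\|_Q}{1+\min_i\beta_i}+C(\|\hat d^l\|+\|\hat d^{l+1}\|).$$

Hence $\sum_{l\ge k}\|v^l\|^2\le CE_k$. By (2),

$$\nabla f(x^{l+1})+A^\top\lambda^{l-1}=-Qv^l-(1+\gamma)\rho A^\top\hat d^l.$$

The Lipschitz inverse and Lemma 1 then give $E_l\le C(\|v^l\|^2+\|\hat d^l\|^2+\Delta^2)$. It follows that

$$\sum_{l=k+1}^{k+L}E_l\le CE_k+CL\Delta^2.$$

For a fixed $L\ge2C$, some $l\in(k,k+L]$ therefore satisfies $E_l\le E_k/2+C\Delta^2$. Repeating this step, we reach $E_l=O(\Delta^2)$ within $O(\log(1/\Delta))$ iterations. By (B.1), only $O(1)$ changes of the multiplier follow. ∎

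## Appendix C. Proofs of Theorems 2 and 3

We prescribe a periodic output, compute the response of the nodes, and check that DFQAC reproduces that output.

**Decoding.** Let integers $\nu_i\ge0$ satisfy $\sum_i\nu_i=2N/\kappa$. Suppose that in some coordinate $-\nu_i\le\lfloor\phi_i/\Delta\rfloor\le1$ for all $i$. Call node $i$ *high* if this floor is $1$, and *low* if it is $-\nu_i$. Since $-2N/\kappa\le S\le N$, Lemma 1 gives

$$\hat d=\begin{cases}\Delta&\text{if all nodes are high},\\-\Delta&\text{if all nodes are low},\\0&\text{otherwise}.\end{cases} \tag{C.1}$$

**Responses.** Take $Q_i=I$. For a periodic scalar sequence $n^k$, put $u^k=n^k-n^{k-1}$ and prescribe $\lambda^k=\gamma\rho\Delta n^k\mathbf 1$ and $\hat d^k=\Delta u^k\mathbf 1$.

Consider a scalar variable with cost $\beta x^2/2$ and column $a$ in $A_i$. It has the periodic response $x^{k+1}=\rho\Delta(a^\top\mathbf 1)\psi^k$, where

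$$(1+\beta)\psi^k-\psi^{k-1}=-\gamma n^k-u^k.$$

Let $\bar u$ be the periodic solution of $(1+\beta)\bar u^k=\bar u^{k-1}+\beta u^k$. Substitution shows that

$$\psi^k=B\bar u^k-\frac\gamma\beta n^k,\qquad B=\frac{\gamma-\beta}{\beta^2}. \tag{C.2}$$

For any vector $t$ with $t^\top\mathbf 1>0$, the column $a=t/\sqrt{N\rho\,t^\top\mathbf 1}$ contributes $\psi^kt$ to $\phi_i^{k+1}/\Delta$. With curvature $\gamma$ in place of $\beta$, it contributes $-n^kt$. Constant terms are set by $b_i$.

**Standard nodes.** Let $\nu_i\in\{0,1,2\}$, let $\theta>\frac12\max_k|\psi^k|$, and let $\varepsilon>0$ be small. A standard node has one variable of curvature $\beta$, chosen so that

$$\frac{\phi_i^{k+1}}\Delta=\begin{cases}\big(1+\frac{\nu_i}2(\psi^k/\theta-1)\big)\mathbf 1,&\nu_i\ge1,\\(1+\varepsilon\psi^k)\mathbf 1,&\nu_i=0.\end{cases}$$

Its floor lies in $[-\nu_i,1]$. If $\nu_i\ge1$, it is high exactly when $\psi^k\ge\theta$, and low exactly when $\psi^k<-\theta$. If $\nu_i=0$, the sign of $\psi^k$ decides.

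We have $\rho\|A_i\|^2=\nu_i/(2N\theta)$ in the first case and $\rho\|A_i\|^2=O(\varepsilon)$ in the second. Thus

$$\kappa\Gamma\le g(\beta)/\theta+O(\varepsilon). \tag{C.3}$$

**Proof of Theorem 2.** Use standard nodes, with $\nu=(1,0,\dots,0)$ for the floor rule and $\nu=(1,\dots,1)$ for the toward-zero rule. Take $n^k=(-1)^k/2$. Then $\psi^k=g_0(\beta)u^{k+1}$.

Choose $\theta$ slightly below $g_0(\beta)$. All nodes are high when $u^{k+1}=1$ and low when $u^{k+1}=-1$. The claim follows from (C.1) and (C.3). ∎

**Proof of Theorem 3.** The output consists of pulses of length $\ell=\lceil1/(2\beta)\rceil$, separated by long pauses. For a large integer $L$, let

$$n^k=\min\{k,\ell\}-\ell/2\quad(0\le k\le L),\qquad n^{k+L}=-n^k.$$

Thus $u^{k+1}=1$ for $0\le k<\ell$, and $u^{k+1}=0$ for $\ell\le k<L$.

*Step 1: the response.* We have $|\bar u^0|=|\bar u^L|\le(1+\beta)^{\ell-L}$. Hence, as $L\to\infty$, for $0\le k\le\ell$,

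$$\psi^k\to\psi_\infty^k=B\big(1-(1+\beta)^{-k}\big)-\frac\gamma\beta\Big(k-\frac\ell2\Big).$$

This limit is strictly decreasing in $k$, because $B\beta<\gamma/\beta$. As $\beta\to0$,

$$\frac{\psi_\infty^0}{g(\beta)}\to\frac14,\qquad\frac{\psi_\infty^\ell}{g(\beta)}\to\frac34-e^{-1/2}>\frac17.$$

So for $\beta\le\beta_0(\gamma)$ and large $L$, we have $\psi^\ell>g(\beta)/7$ and $\psi^0<2\psi^\ell$.

During the pause, $\bar u^k$ is positive and decreasing. Hence $\psi^k$ strictly decreases on all of $[0,L]$, ending at $-\psi^0$. Choose $\theta\in(\psi^\ell,\psi^{\ell-1})$. Then $|\psi^k|<2\theta$ for all $k$, and $g(\beta)/\theta<7$.

*Step 2: two nodes that time the pauses.* Choose $\eta$ with $\bar u^L<\eta\ell/2<\bar u^{L-1}$. Put $\vartheta=\gamma/\beta-B\eta$ and

$$w^k=\psi^k+\vartheta n^k=B(\bar u^k-\eta n^k).$$

Since $\eta\to0$ as $L\to\infty$, we have $\vartheta>0$ for large $L$. We also have $w^k>0$ for $0\le k<L$. For $k=0$ and $\ell\le k<L$, this follows from the choice of $\eta$. For $1\le k<\ell$, it follows from $\bar u^k\to1-(1+\beta)^{-k}>0$.

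Take $\nu=(0,0,1,0,\dots,0)$ for the floor rule and $\nu=(0,0,2,2,1,\dots,1)$ for the toward-zero rule. Nodes $3,\dots,N$ are standard. Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$. Node $j\in\{1,2\}$ has two variables:

- one of curvature $\beta$, with $t=\varepsilon(e_j+Me_{3-j})$;
- one of curvature $\gamma$, with $t=\varepsilon\vartheta(2e_{3-j}-e_j)$.

With a suitable $b_j$, this gives

$$\phi_j^{k+1}/\Delta=\mathbf 1+\varepsilon w^ke_j+\varepsilon(M\psi^k-2\vartheta n^k)e_{3-j}.$$

Choose $M>\vartheta\ell/\theta$, and then choose $\varepsilon$ small. These two nodes contribute $O(\varepsilon)$ to the gain, so (C.3) gives $\kappa\Gamma<7$.

*Step 3: verification.* For $0\le k<\ell$, every node is high in both coordinates. For $\ell\le k<L$, node 3 is not high, and node $j$ is not low in coordinate $j$. In the second half-period all signals change sign, which exchanges high and low in these statements. By (C.1), the output is $\Delta u^{k+1}\mathbf 1$ at every step, so the run cycles.

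All inequalities used are strict. While the outputs are unchanged, a small change of $(x^0,\lambda^0)$ changes $x^k$ by a uniformly small amount. By induction, the outputs therefore persist on an open set of initial points.

Finally, $\rho\|A\|^2=\Gamma/g(\beta)=O(\beta^2)$. So for small $\beta$, (3) holds both for $Q_i=I$ and for $Q_i=(\beta/\gamma)I$. With the latter weights, the moduli equal $\gamma$ and the gain is $\gamma\rho\|A\|^2/(2\beta)=O(\beta)$. The matrix $A$ has full row rank, so Theorem 1 applies. ∎

## Appendix D. Proof of Theorem 4

The hypotheses allow us to choose $\mu'\ge\max\{\mu,\gamma q\}$ and $\delta>0$ such that $F_0=\gamma\rho N/(4\mu')$ satisfies

$$\frac{1+\delta}{N-1}<F_0,\qquad\Big(2+\frac2\gamma\Big)F_0<1. \tag{D.1}$$

All asymptotics below refer to an integer $T\to\infty$.

*Step 1: a slow closed path.* Define $\alpha(k)=\min\{k,2T\}$ for $-2T\le k\le4T$, and $\alpha(k+6T)=-\alpha(k)$. Let $J(z_1,z_2)=(-z_2,z_1)$, and put

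$$z^k=(\alpha(k),\alpha(k-3T)),\qquad \sigma^k=z^k-z^{k-1},\qquad \tilde z^k=z^k+\sigma^k/\gamma,$$

$$\Omega=J+\frac{1/\gamma-1/2}{2T}I,\qquad \omega^k=\Omega\tilde z^k.$$

For large $T$ and $s\in\{1,2\}$, we claim that

$$\sigma_s^{k+1}=\pm1\ \Rightarrow\ \pm\omega_s^k>T+\tfrac13,\qquad \sigma_s^{k+1}=0\ \Rightarrow\ |\omega_s^k|<T-\tfrac13. \tag{D.2}$$

Since $z^{k+3T}=Jz^k$, it suffices to check $s=2$ and $0\le k<6T$. There, $\sigma_2^{k+1}$ equals $1$ for $T\le k<5T$ and $0$ otherwise. Because $\omega_2^k=\alpha(k)+O(1)$, only indices within $O(1)$ of $T$ or $5T$ need attention. At those indices, $\omega_2^k$ equals $k+\frac12+O(1/T)$ and $6T-k-\frac12+O(1/T)$, respectively. This proves (D.2).

*Step 2: the prescribed orbit.* Index the $4N$ coordinates by $(a,s,\pm)$, with $a\in\mathcal V$ and $s\in\{1,2\}$. Put $p_s^k=(-1)^{z_s^k}$ and

$$n^k_{a,s,\pm}=\tfrac12z_s^k\mp\tfrac14p_s^k.$$

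Call a coordinate *leading* at time $k$ if $\pm p_s^k=1$. The increment $n^{k+1}-n^k$ is $1$ at leading coordinates with $\sigma_s^{k+1}=1$. It is $-1$ at nonleading coordinates with $\sigma_s^{k+1}=-1$, and it is $0$ elsewhere.

Prescribe $\lambda^k=\gamma\rho\Delta n^k$ and $\hat d^k=\Delta(n^k-n^{k-1})$. For $f_i=\frac12\|x_i\|_{H_i}^2$, let $y_i=Nx_i/\Delta$ be the periodic solution of the primal update

$$(H_i+qI)y_i^{k+1}=qy_i^k-\rho N\big((1+\gamma)n^k-n^{k-1}\big). \tag{D.3}$$

We define $H_i$ separately on the subspaces that are odd and even under the exchange of $+$ and $-$. Each is identified with $\mathbb R^{2N}$ through its $+$ coordinates.

*Step 3: the odd part.* Let $H_i$ be diagonal, with entries $T^2$ for $a=i$ and $\mu'$ for $a\ne i$. For $a=i$, the odd part of $y_i^{k+1}$ is $O(T^{-2})$. For $a\ne i$, it is $F_0(p_s^k+D^k/\gamma)$, where

$$(\mu'+q)D^k=qD^{k-1}+(\mu'-\gamma q)(p_s^k-p_s^{k-1}).$$

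Thus $D^k$ is $\frac{\mu'-\gamma q}{\mu'+q}$ times the difference between $p_s^k$ and a weighted mean of its earlier values. Hence $0\le p_s^kD^k\le2$. So for $a\ne i$, the odd part is positive exactly at the leading coordinates, and its magnitude lies in $[F_0,(1+2/\gamma)F_0]$.

*Step 4: the even part.* Let $E=\mathbf 1\otimes I_2$. Let $Z_i\in\mathbb R^{2N\times2}$ have the block $-\Omega$ in position $i$ and the block $(\Omega+\delta I)/(N-1)$ elsewhere. Then $E^\top Z_i=\delta I$. Consequently

$$K_i=Z_iZ_i^\top/\delta+I-EE^\top/N$$

is positive definite, is bounded in $T$, and satisfies $K_iE=Z_i$. On the even subspace take $H_i=\gamma\rho NT\,K_i^{-1}$. For large $T$, $H_i\succeq\mu I$ on both subspaces.

If $q$ were zero, the even part of $y_i^{k+1}$ would be $r^{k+1}=-Z_i\tilde z^k/(2T)$. The actual deviation $\xi$ from $r$ satisfies

$$(H_i+qI)\xi^{k+1}=q\xi^k-q(r^{k+1}-r^k).$$

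On this subspace $\|H_i^{-1}\|=O(1/T)$, so

$$\max_k\|\xi^k\|\le q\|H_i^{-1}\|\max_k\|r^{k+1}-r^k\|=O(T^{-2}).$$

For $a=i$, the even part is therefore $\omega_s^k/(2T)+O(T^{-2})$, of magnitude at most $1+o(1)$. For $a\ne i$, its magnitude is at most $(1+\delta+o(1))/(N-1)<F_0$.

*Step 5: verification.* Choose $b_i$ so that $\phi_i/\Delta$ equals $y_i+\frac12$ for $a=i$ and $y_i+1$ for $a\ne i$. Consider the coordinate $(a,s,\pm)$ at iteration $k+1$. By (D.2), node $a$ has floor $\sigma_s^{k+1}$. By (D.1) and Steps 3 and 4, every other node has floor $1$ if the coordinate is leading, and $0$ otherwise.

Apply (C.1) with $\nu_a=1$ and all other $\nu_i=0$. The output is $\Delta(n^{k+1}-n^k)$, so the run cycles. Translating each $x_i$ by $b_i$ gives least-squares costs and the constraint $\sum_ix_i=0$. ∎

## References

- Claasen, T., Mecklenbräuker, W., and Peek, J. (1976). Effects of quantization and overflow in recursive digital filters. *IEEE Trans. Acoust. Speech Signal Process.*, 24.
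- Coughlan, J.J. and Logemann, H. (2009). Absolute stability and integral control for infinite-dimensional discrete-time systems. *Nonlinear Analysis*, 71.
- Deng, W., Lai, M.-J., Peng, Z., and Yin, W. (2017). Parallel multi-block ADMM with o(1/k) convergence. *J. Sci. Comput.*, 71.
- Du, X., Han, B., Notarnicola, I., Johansson, K.H., and Rikos, A.I. (2026). Affine-coupled distributed optimization via distributed proximal Jacobian ADMM with quantized communication. arXiv:2604.14861.
- Han, B., Du, X., Johansson, K.H., and Rikos, A.I. (2026). Decentralized linearized consensus ADMM with efficient quantized communication. arXiv:2607.19074.
- Lessard, L., Recht, B., and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26.
- Magnússon, S., Enyioha, C., Li, N., Fischione, C., and Tarokh, V. (2016). Convergence of limited communications gradient methods. arXiv:1603.00316.
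- Rikos, A.I., Hadjicostis, C.N., and Johansson, K.H. (2022). Non-oscillating quantized average consensus over dynamic directed topologies. *Automatica*, 146.
- Rikos, A.I., Jiang, W., Charalambous, T., and Johansson, K.H. (2023). Distributed optimization via gradient descent with event-triggered zooming over quantized communication. arXiv:2309.04588.
- Zames, G. and Falb, P.L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6.
- Zhu, S. and Chen, B. (2015). Quantized consensus by the ADMM: probabilistic versus deterministic quantizers. arXiv:1502.01053.
- Zhu, S., Hong, M., and Chen, B. (2015). Quantized consensus ADMM for multi-agent distributed optimization. arXiv:1510.08736.
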